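# A Sharp Sensitivity Threshold for Attractor Neural Networks with Fast Presynaptic Noise at Small Extensive Load

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the response to weak stimuli of the Hebbian network with fast presynaptic noise of Cortes, Torres, Marro, Garrido and Kappen, taken with its effective fields and Glauber updating. The network has $N$ neurons and stores $\alpha N$ random patterns, where $\alpha>0$ is small and fixed. The temperature $T$ is low. We prove that the sensitivity has a sharp transition at the noise strength $\Phi_c=\pi/2-1$. Above $\Phi_c$, a stimulus of amplitude proportional to $T$ takes a network prepared in one pattern to its antipattern, or to another prescribed pattern, in a time independent of $N$ and $T$. Below $\Phi_c$, stimuli smaller than a constant independent of $T$ do not reverse the pattern within time $N^{1/8}$. For $0<\Phi<\Phi_c$ we compute the critical amplitude of a slowly raised reversing stimulus, in the limit of small $T$ and $\alpha$. The transition is caused by crosstalk and is absent when one pattern is stored. For $\Phi\ge1$ the response occurs from every initial state. For $0<\Phi<3$, unstimulated memories last for a time exponential in $N$, with an exponent that stays positive as $T\to0$.

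## 1 Introduction

A memory has to meet two opposite demands. It must hold its state against noise, and it must give that state up when a new input arrives. The Hopfield network (Hopfield, 1982) meets the first demand at low temperature, but a stimulus must then be comparable to the recurrent input to have an effect. Real synapses vary on short time scales with presynaptic activity (Abbott and Regehr, 2004), and short-time depression has been studied as a way of making attractors easier to leave (Bibitchkov et al., 2002; Pantic et al., 2002).

Cortes et al. (2006) modelled this by a fast multiplicative noise, of strength $\Phi$, whose distribution depends on the overlaps with the stored patterns. They solved the mean-field equation for one pattern. In simulations with one and three patterns, they saw that the noise lets moderate stimuli move the network between attractors. For a number of patterns proportional to the size, they reported only preliminary simulations. Later work on the model concerned mainly the chaotic hopping caused by parallel updating (Marro et al., 2007; Torres et al., 2008). This leaves open how weak a stimulus a loaded network can follow.

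With one stored pattern the improvement is limited. For every $\Phi>0$, an energy barrier protects the pattern against a reversing stimulus of amplitude $\delta$ as long as

$$\delta<\frac{2}{3\sqrt{3(1+\Phi)}}.\tag{1}$$

Our main result is that a small positive load changes this qualitatively. The critical amplitude tends to zero with the temperature if $\Phi>\pi/2-1$, and it does not if $\Phi<\pi/2-1$ (Theorem 1). For $0<\Phi<\pi/2-1$ we find its limiting value for a slowly raised stimulus (Theorem 2). In both theorems the initial state and the stimulus are independent of the uncued patterns, and failure to respond is proved up to time $N^{1/8}$.

For $\Phi\ge1$ no independence is needed, and for $\Phi>1$ the network follows arbitrary superpositions of patterns (Theorem 3). For $0<\Phi<3$ the memories remain exponentially long-lived (Theorem 4). No network of Glauber neurons with such a lifetime and a bounded response time can respond to amplitudes of smaller order than $T$ (Proposition 5).

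The threshold has a simple origin. The noise holds the squared length of the overlap vector near $1/(1+\Phi)$. On the way from a pattern to its antipattern, this length has to be carried by a large number of microscopic overlaps. At small load, these can carry a squared length of at most $2/\pi$.

The constant $2/\pi$ is familiar from the energies of the mixture and spin-glass states (Amit et al., 1985, 1987; Gayrard, 2025). Rigorous energy barriers at extensive load go back to Newman (1988). Networks whose effective temperature depends on the energy were studied by mean-field and replica methods by Aguilera et al. (2024). None of these works determines the response considered here, and we know of no earlier rigorous result on it.

The main difficulty is to show that the dynamics does not make any uncued overlap macroscopic. We do this with a second-order form of Lindeberg's replacement method (see Chatterjee, 2006), applied to rotations of a pair of patterns. Related universality results are known for the Hopfield free energy (Ali et al., 2026) and for spin-glass Langevin dynamics on bounded time intervals (Dembo et al., 2021).

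## 2 Definition of model

Consider $N$ neurons, $S=(s_1,\dots,s_N)\in\{\pm1\}^N$, and $M=\alpha N$ independent uniform patterns $\xi^\mu\in\{\pm1\}^N$. Write $\xi_i=(\xi_i^1,\dots,\xi_i^M)$ and $\langle a_i\rangle=N^{-1}\sum_i a_i$. The overlap vector and the Hebbian field are

$$m(S)=\langle s_i\xi_i\rangle\in\mathbb R^M,\qquad h_i=\xi_i\cdot m-\alpha s_i .$$

In the model of Cortes et al. (2006), the synapses leaving a neuron are multiplied by $-\Phi$ with probability $|m|^2/(1+\alpha)$ and are otherwise unchanged. Eliminating this fast noise gives their effective fields, equations (22)–(24) of that paper. We take these as the definition of the model:

$$H_i=g_ih_i+\delta\eta_i,\qquad g_i=1-\frac\gamma2\left(|m(S)|^2+|m(S^i)|^2\right),\qquad\gamma=\frac{1+\Phi}{1+\alpha}.\tag{2}$$

Here $S^i$ is $S$ with neuron $i$ reversed, and $\delta\eta_i$ is the stimulus, with $0\le\delta\le1$. The Hopfield network is the case $\Phi=-1$. Put $m_{(i)}=m-s_i\xi_i/N$ and $g=1-\gamma|m|^2$. Then

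$$h_i=\xi_i\cdot m_{(i)},\qquad g_i=1-\gamma\left(|m_{(i)}|^2+M/N^2\right)=g+2\gamma s_ih_i/N .\tag{3}$$

At each step a uniformly chosen neuron is set to $\pm1$ with probability $\frac12[1\pm\tanh(H_i/T)]$, where $T>0$. One unit of time is $N$ steps. This Glauber rule has the same steady state as the rate $\exp(-s_iH_i/T)$ used by Cortes et al., and its time scale remains meaningful as $T\to0$.

Let $r=(1+\Phi)^{-1/2}$ for $\Phi>0$ and $r=1$ otherwise, and let $\mathbf e_\mu$ be the coordinate vectors of $\mathbb R^M$. The memory states will have $m$ close to $\pm r\mathbf e_\mu$.

**Order of the parameters.** Given $\Phi$ and an accuracy $\epsilon$, we choose a small $\rho>0$, then $\alpha\le\alpha_0(\rho)\le\rho$, then $T$ and $\delta$. Finally $N\to\infty$, and "w.h.p." means with probability tending to one. The symbol $o(1)$ denotes a quantity that, for large $N$, is bounded by a function of $\rho$ vanishing as $\rho\to0$, uniformly in $\alpha$, $T$, $\delta$ and $S$. Outside Section 4, constants $C$ depend only on $\Phi$ and $\epsilon$. Exponents $c$ may depend on all fixed parameters unless otherwise stated.

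**Stimuli.** A stimulus *points along* a unit vector $\omega\in\mathbb R^M$ if $\eta_i=\xi_i\cdot\omega$, except on at most $\rho N$ neurons, where $|\eta_i|\le1$. Thus $\omega=\pm\mathbf e_\mu$ describes a possibly corrupted copy of $\pm\xi^\mu$. All stimuli applied to (2) are of this kind.

An *experiment* consists of an initial state $S_0$ and a piecewise constant stimulus, with a bounded number of changes, all before time $N^{1/8}/2$.

- It *cues only $q$ patterns*, where $q=1$ or $2$, if these data are independent of $\xi^{q+1},\dots,\xi^M$, jointly with the cued patterns.
- It *starts in the first memory* if $S_0$ is independent of $\xi^2,\dots,\xi^M$ and $m^1(S_0)\to r$. Chebyshev's inequality then gives $|m(S_0)-r\mathbf e_1|^2\le2\alpha$ w.h.p.

## 3 Effective energy

The fields (2) derive exactly from an energy. Let

$$U(S)=-\tfrac12|m|^2+\tfrac\gamma4|m|^4-\delta\langle\eta_is_i\rangle .$$

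Since $|m(S^i)|^2-|m(S)|^2=-4s_ih_i/N$, we have $U(S^i)-U(S)=2s_iH_i/N$. For a constant stimulus, the dynamics is therefore reversible with respect to $e^{-NU/T}$. For $M=1$, maximizing $m-(1+\Phi)m^3$ gives (1).

For $\Phi>0$ it is convenient to use

$$V=U+\frac1{4\gamma}=\frac{g^2}{4\gamma}-\delta\langle\eta_is_i\rangle .\tag{4}$$

This is the energy of a Gaussian ensemble in the sense of Challa and Hetherington (1988).

Let $X$ be uniform on $\{\pm1\}^M$, and define

$$\chi(v)=\mathbb E[X\,\mathrm{sgn}(X\cdot v)],\qquad K(v)=v\cdot\chi(v)=\mathbb E|X\cdot v|,\qquad\phi(y)=\min(y^2,|y|).$$

**Lemma 1.** *For every $\rho\in(0,1)$ there is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$, the following hold with probability at least $1-e^{-cN}$:*

1. $\|\langle\xi_i\xi_i^{\mathsf T}\rangle-I\|\le\rho$.
2. *For all $v$, $|\langle\xi_i\,\mathrm{sgn}(\xi_i\cdot v)\rangle-\chi(v)|\le\rho$. In particular, $|\langle|\xi_i\cdot v|\rangle-K(v)|\le\rho|v|$.*
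3. *For $|v|\le1$, $\langle\phi(\xi_i\cdot v)^2\rangle\le3|v|^4+\rho$.*

*Proof.* The norm in the first statement is at most $C(\sqrt\alpha+s)$ with probability at least $1-2e^{-Ns^2}$, provided $\sqrt\alpha+s\le1$ (Vershynin, 2018, Theorem 4.6.1).

Next consider all intersections of two open half-spaces. The inequality of Vapnik and Chervonenkis (1971) says that their empirical and true probabilities differ by at most $s$, uniformly, except with probability $4\Pi e^{-Ns^2/8}$. Here $\Pi\le[2eN/(M+1)]^{2(M+1)}$ is the number of subsets they can cut from $2N$ points. For fixed $s$ and small $\alpha$, this probability is exponentially small.

For a unit vector $u$, the function $(X\cdot u)\,\mathrm{sgn}(X\cdot v)$ is a signed sum of the four integrals $\int_0^\infty1\{\pm X\cdot u>y,\ \pm X\cdot v>0\}\,dy$. Cut them at $y=\ell$ and bound the tails by second moments. The empirical and true means then differ by at most $4\ell s+3/\ell$, which gives the second statement.

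Finally, $\phi(y)^2=y^2-(y^2-y^4)_+$. The first term is controlled by the first statement. The second has bounded variation and is controlled by the half-space estimate. Since $\mathbb E(X\cdot v)^4\le3|v|^4$, the third statement follows. ∎

We call such patterns *typical* and assume them from now on, except in Section 4. The first statement gives $|\langle c_i\xi_i\rangle|^2\le2\langle c_i^2\rangle$ for all real $c_i$. Hence $|m|$, $|g_i|$, $\langle h_i^2\rangle$ and $\langle H_i^2\rangle$ are bounded, and changing $3\rho N$ neurons changes $m$ by $o(1)$. Also $\langle\eta_is_i\rangle=m\cdot\omega+o(1)$ and $|\langle\eta_is_i\rangle|\le2$.

Put $L=|g|+\delta$ and $\kappa=\alpha\rho^2/2$, and write $y_-=\max(-y,0)$. We call a state *quiet* if

$$\big\langle[s_i(gh_i+\delta\eta_i)]_-\big\rangle<\kappa L .\tag{5}$$

Quiet states are approximate fixed points, measured on the scale of the fields actually present.

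**Lemma 2.** *Let the stimulus be constant. From any initial state, the following hold with probability at least $1-e^{-cN}$.*

*(a) Up to time $e^{N/2}$, the energy never exceeds its initial value by more than $2T$.*

*(b) If $\Phi>0$ and $T\le\kappa\delta/4$, a quiet state is visited within time $C/\kappa$.*

*Proof.* (a) By reversibility, the probability of being at $S'$ after $k$ steps is at most $\exp\{-N[U(S')-U(S_0)]/T\}$. Sum over at most $2^N$ states and $e^N$ steps. The total is at most $(2/e)^N$.

(b) Let $y_i=s_iH_i$, and let $D$ be $N$ times the change of $V$ in one step. At a state that is not quiet, (3) gives

$$\mathbb ED=\Big\langle\frac{2y_i}{1+e^{2y_i/T}}\Big\rangle\le-\langle(y_i)_-\rangle+T\le-\kappa L+\frac CN+T\le-\frac{\kappa L}2 .$$

Use $e^y\le1+y+y^2\max(1,e^y)$. For $0<\theta\le1/T$, the flip probability absorbs the last factor, so

$$\mathbb Ee^{\theta D}\le1-\theta\kappa L/2+C\theta^2.$$

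This is at most $e^{-\theta\kappa L/4}$ when $\theta$ is a small multiple of $\kappa\delta$. Let $\tau$ be the first quiet step. The resulting supermartingale and a union bound show that, with probability at least $1-e^{-cN}$,

$$V_k\le V_j+\delta-\frac{\kappa}{4N}\sum_{l=j}^{k-1}L_l\qquad\text{for all }j\le k\le\min(\tau,N^2).\tag{6}$$

If $V>\ell\ge4\delta$, then $g^2\ge2\gamma\ell$ by (4). So before $\tau$, a descent from $V\le2\ell$ to $V\le\ell$ takes time at most $C\sqrt\ell/\kappa$. Summing over dyadic $\ell$, the chain reaches $V\le4\delta$, or a quiet state, within time $C/\kappa$. Since $L\ge\delta$ and $V\ge-2\delta$, inequality (6) allows at most $28/\kappa$ further units of time before $\tau$. ∎

## 4 Crosstalk from the uncued patterns

Put $\lambda=N^{-0.48}$. Call a state *diffuse* if $|m^\mu|\le\lambda$ for every $\mu>q$. In this section, constants may depend on $\alpha$ and $T$.

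**Lemma 3.** *In an experiment that cues only $q$ patterns, all states visited up to time $N^{1/8}$ are diffuse, with probability $1-O(N^{-1/5})$.*

The idea is as follows. The couplings do not change when two patterns are rotated into each other. While their overlaps are small, the dynamics can hardly tell that the patterns are binary, so the pair of overlaps has an almost uniform direction. But only a few overlaps can be large at once, so a large one is usually paired with a small one, and such a pair points along an axis.

*Proof.* Let $n=\lceil N^{9/8}\rceil$ and $p=150$. For distinct $\mu,\nu>q$, set

$$Z_k=m^\mu(S_k)+\mathrm i\,m^\nu(S_k),\qquad a_k=|Z_k/\lambda|^{2p},\qquad A_k=a_0+\dots+a_k,$$

$$G^{\mu\nu}=\sum_{k=0}^na_ke^{-A_k}\,(Z_k/\bar Z_k)^4=\sum_{k=0}^n\lambda^{-2p}Z_k^{p+4}\bar Z_k^{p-4}e^{-A_k}.$$

Comparison with an integral gives $\sum_ka_ke^{-A_k}\le\min(1,A_n)$ and $\sum_ka_ke^{-A_k/2}\le2$. The first two steps prove

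$$|\mathbb EG^{\mu\nu}|\le CN^{-6/5}.\tag{7}$$

*Step 1: analytic continuation.* Fix the experiment and all patterns except $\xi^\mu$ and $\xi^\nu$. At an exponentially small cost, we may assume that the fixed patterns satisfy the first statement of Lemma 1.

Write $\xi_j^\mu+\mathrm i\xi_j^\nu=\sqrt2z_j$. The $z_j$ are independent and uniform on four equally spaced points of the unit circle. Formula (3) defines the dynamics for arbitrary $z_j$ on the circle. Let $\Gamma(z)$ be the mean of $G^{\mu\nu}$ over this dynamics. A common rotation leaves all fields unchanged, so

$$\Gamma(e^{\mathrm i\psi}z)=e^{8\mathrm i\psi}\,\Gamma(z).\tag{8}$$

Fix two sites $j,j'$ and all the other variables, and put $R=N^{0.4}$. We claim that $\Gamma$, as a function of $z_j,z_{j'}$ on the circle, is within $e^{-N}$ of a function that is holomorphic and bounded by $C$ on $R^{-1}\le|z_j|,|z_{j'}|\le R$.

Let a superscript $0$ refer to $z_j=z_{j'}=1$. Continue all formulas by replacing $\bar z$ with $1/z$. For a fixed state, $Z$ and $\bar Z$ become numbers $Z^+$ and $Z^-$ within $d=CR/N$ of $Z^0$ and $\bar Z^0$.

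Let $\lambda_+=N^{-0.47}$, and let $\tau$ be the first step with $|Z_k^0|>\lambda_+$. On the circle $A_\tau\ge N^3/2$, so the terms with $k\ge\tau$ contribute less than $e^{-N}$. Let $\tilde G$ be the sum of the remaining terms. Any monomial of degree $2p$ in $Z_k^\pm/\lambda$ differs from its reference value by at most

$$\lambda^{-2p}\left[(|Z_k^0|+d)^{2p}-|Z_k^0|^{2p}\right]\le\tfrac12a_k^0+C(d/\lambda)^{2p}\le\tfrac12a_k^0+\tfrac1n .$$

Hence, on every path,

$$|\tilde G|\le C\sum_k(a_k^0+1/n)e^{-A_k^0/2}\le C.$$

We also have to continue the probabilities of the paths. The two patterns contribute $(z_i^{-1}Z_{(i)}^++z_iZ_{(i)}^-)/\sqrt2$ to $h_i$ and $Z_{(i)}^+Z_{(i)}^-$ to $|m_{(i)}|^2$, where the subscript omits neuron $i$. Before $\tau$, the continuation therefore changes $g_i$ by at most $C\lambda_+d$. It changes $h_i$ by at most $CR\lambda_+$ for $i\in\{j,j'\}$, and by at most $Cd$ otherwise. As $|h_i^0|\le C\sqrt N$, we obtain

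$$\max_i|H_i-H_i^0|\le CR\lambda_+\to0,\qquad\langle|H_i-H_i^0|^2\rangle\le CR^2\lambda_+^2/N=CN^{-1.14}.$$

Record the chosen neuron as part of each step. The ratio of a continued update probability to the reference one is holomorphic and equals $1+O(|H_i-H_i^0|)$. Its conditional mean under the reference law is exactly one, because the two continued probabilities still add up to one. Its conditional mean squared modulus is therefore at most $1+CN^{-1.14}$.

The product $\mathcal L$ of these ratios up to step $\min(\tau,n)$ thus satisfies $\mathbb E^0|\mathcal L|^2\le\exp(CnN^{-1.14})\le C$. The function $\mathbb E^0[\tilde G\mathcal L]$ proves the claim.

*Step 2: replacement.* Let $\mathsf Q_j$ average $z_j$ over its four values, let $\mathsf U_j$ average it over the circle, and put $\mathsf D_j=\mathsf Q_j-\mathsf U_j$. Expand $\prod_l(\mathsf U_l+\mathsf D_l)$ and group the terms by their first two factors $\mathsf D$:

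$$\prod_l\mathsf Q_l=\prod_l\mathsf U_l+\sum_j\mathsf D_j\prod_{l\ne j}\mathsf U_l+\sum_{j<j'}\mathsf D_j\mathsf D_{j'}\prod_{l<j',\,l\ne j}\mathsf U_l\prod_{l>j'}\mathsf Q_l .$$

Apply this to $\Gamma$. By Cauchy's estimate, the coefficient of $z_j^kz_{j'}^{k'}$ in the holomorphic approximation is at most $CR^{-|k|-|k'|}$.

- The first term vanishes by (8).
- In the second, (8) shows that $\prod_{l\ne j}\mathsf U_l\Gamma$ is a multiple of $z_j^8$. Each summand is thus $O(R^{-8})$.
- In the third, $\mathsf D_j$ annihilates $z_j^k$ for $|k|\le3$. Each summand is again $O(R^{-8})$.

The total is $O(N^2R^{-8})$, which is (7).

*Step 3: a lower bound along the path.* Put

$$b_k^\mu=(m^\mu(S_k)/\lambda)^{2p},\qquad B_k^\mu=b_0^\mu+\dots+b_k^\mu,\qquad Y^\mu=\min(1,B_n^\mu).$$

Consider the event that the patterns are typical and $|m^\mu(S_0)|\le\lambda/2$ for all $\mu>q$. By Lemma 1 and Hoeffding's inequality, its complement has probability smaller than any power of $1/N$.

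Work on this event. Since $Z$ moves by at most $3/N$ per step, $A_k\le3$ up to and including the first step with $A_k\ge1$. Therefore

$$\sum_ka_ke^{-A_k}\ge e^{-3}\min(1,A_n)\ge e^{-3}Y^\mu .$$

We have $\mathrm{Re}(Z_k/\bar Z_k)^4\ge1/2$ when $Z_k$ is within an angle $\pi/24$ of an axis. Every other step is of one of two kinds.

- $|Z_k|\le N^{-0.49}$. These steps have total weight at most $(n+1)N^{-3}$.
- Both $|m^\mu|$ and $|m^\nu|$ exceed $N^{-0.49}/8$. At any step, at most $CN^{0.98}$ overlaps are this large. Moreover,
$$a_ke^{-A_k}\le2^p\left(b_k^\mu e^{-B_k^\mu}+b_k^\nu e^{-B_k^\nu}\right).$$
Summed over all pairs, these steps have weight at most $CN^{0.98}\sum_\mu Y^\mu$.

It follows that

$$\sum_{\mu\ne\nu}\mathrm{Re}\,G^{\mu\nu}\ge(cM-CN^{0.98})\sum_\mu Y^\mu-CM^2N^{-15/8}.$$

Take expectations and use (7) and $M=\alpha N$. The mean of $\sum_\mu Y^\mu$ on our event is $O(N^{-1/5})$. If an uncued overlap ever exceeds $\lambda$, this sum is at least one. ∎

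## 5 Types of quiet states

For a standard normal variable $\mathcal N$, define

$$P(y)=\mathbb E\,\mathrm{sgn}(y+\mathcal N)=\mathrm{erf}(y/\sqrt2),\qquad J(y)=\mathbb E[\mathcal N\,\mathrm{sgn}(y+\mathcal N)]=\sqrt{2/\pi}\,e^{-y^2/2},$$

and put $W=P^2+J^2$. Then $P'=J$ and $J'=-yJ$. If $u$ is a unit vector whose largest entry tends to zero, the same expectations with $X\cdot u$ in place of $\mathcal N$ converge to $P$ and $J$, uniformly in $y$. This follows from the central limit theorem and $\mathbb E(X\cdot u)^2=1$.

**Lemma 4.** *For all real $y,y'$,*

$$Q(y,y'):=\tfrac12\left[P(y)^2+P(y')^2\right]+\tfrac14\left[J(y)+J(y')\right]^2\ge2/\pi .$$

*Proof.* Put $J_0=J(0)$ and $f=W-J_0^2-\frac12(J_0-J)^2$. Since

$$[J(y)-J(y')]^2\le[J_0-J(y)]^2+[J_0-J(y')]^2,$$

we have $Q\ge J_0^2+\frac12[f(y)+f(y')]$. The function $f$ is even, and $f'=Jf_1$, where

$$f_1=2P-y(J+J_0),\qquad f_1'=J_0\left[(1+y^2)e^{-y^2/2}-1\right].$$

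On $(0,\infty)$, $f_1'$ is first positive and then negative. As $f_1(0)=0$ and $f_1(\infty)=-\infty$, the same is true of $f_1$. Thus $f$ increases from $f(0)=0$ and then decreases to $f(\infty)=1-3/\pi>0$. ∎

For states that need not be diffuse, we use two results on random signs.

- Szarek (1976) proved that $K(v)\ge|v|/\sqrt2$.
- Let $W_*$ be the infimum of $|\chi(v)|^2$, over all dimensions and all $v$ for which $X\cdot v$ never vanishes. De et al. (2016) proved that $W_*>1/2$. Majority functions give $W_*\le2/\pi$.

For the rest of this section, $\Phi>0$, $\delta>0$, and the stimulus points along $\omega$. Put $r'=1$ if $\omega=\pm\mathbf e_\mu$ and $r'=1/\sqrt2$ otherwise. In both cases $K(v)\ge r'|v\cdot\omega|$ for all $v$.

**Lemma 5.** *Every quiet state is of one of the following types.*

*(A) $g>0$, and $s_i\,\xi_i\cdot(m+\delta\omega/g)\ge\alpha/2$ for all but $2\rho N$ neurons.*

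*(B) $m\cdot\omega>0$. Moreover, if $r<r'$ and $\delta\le\rho$, then $V\le-\delta(r-o(1))$.*

*Proof.* Let $v=gm+\delta\omega$. At an uncorrupted neuron, $s_i(gh_i+\delta\eta_i)=s_i\xi_i\cdot v-\alpha g$. By (5) and Markov's inequality, all but $2\rho N$ neurons satisfy

$$s_i\xi_i\cdot v\ge\alpha(g-\rho L/2).\tag{9}$$

If $g\ge\rho L$, this gives (A).

Suppose that $g<\rho L$. Then $g\le2\rho$, so $|m|\ge r-o(1)$. By (9) and Lemma 1,

$$m\cdot v=\langle|\xi_i\cdot v|\rangle-2\langle(s_i\xi_i\cdot v)_-\rangle\ge r'|v\cdot\omega|-o(1)L .$$

Put $a=|g|/L$, $x=m\cdot\omega$ and $z=1-a-ax$. Then $v/L=-am+(1-a)\omega+o(1)$, and the last inequality becomes

$$r'|z|-xz+a(|m|^2-x^2)\le o(1).\tag{10}$$

If $x\le0$, all three terms are nonnegative. This forces in turn $z=o(1)$, $a=1-o(1)$, $x=o(1)$ and $|m|=o(1)$, a contradiction. So $x>0$.

Now let $r<r'$ and $\delta\le\rho$. If $|g|>\sqrt\delta$, then $a=1-o(1)$ and $z=-x+o(1)$, and (10) again gives $|m|=o(1)$. Hence $|g|\le\sqrt\delta$ and $|m|=r+o(1)$.

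Since $r'-x$ is then bounded away from zero, (10) gives $z=o(1)$, that is, $a=1/(1+x)+o(1)$. It next gives $x=r+o(1)$. Therefore $|g|=\delta a/(1-a)\le C\delta$, and (4) yields the bound on $V$. ∎

Only states of type (A) can obstruct the response. Since they have $g>0$, they satisfy

$$|m|^2\le r^2+o(1).\tag{11}$$

The next lemma bounds the same length from below. Write $m_\perp$ for the part of $m$ on the coordinates $\mu>q$, and put $\sigma=|m_\perp|$.

**Lemma 6.** *Let $S$ be of type (A).*

1. *Always, $|m|^2\ge W_*-o(1)$.*
2. *If $S$ is diffuse with $q=2$, and $\omega\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$, then $|m|^2\ge2/\pi-o(1)$.*
3. *If $S$ is diffuse with $q=1$, and $\omega=-\mathbf e_1$, there is $y$ with $|y|\le C$ such that $m^1=P(y)+o(1)$, $\sigma=J(y)+o(1)$ and $\delta=F(y)+o(1)$. Here*

$$F(y)=[P(y)-yJ(y)]\,[1-(1+\Phi)W(y)].\tag{12}$$

*Proof.* Perturb $m+\delta\omega/g$ slightly to a vector $v$ for which $X\cdot v$ never vanishes. Then $s_i=\mathrm{sgn}(\xi_i\cdot v)$ for all but $2\rho N$ neurons. Lemma 1 gives $|m-\chi(v)|=o(1)$, which proves the first statement.

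For a diffuse state, take instead

$$v=m+\delta\omega/g+N^{-1/4}u.$$

Here $u$ is a unit vector with equal entries on the uncued coordinates and zeros on the others, and its sign is chosen so that $u\cdot m\ge0$. Then $|v_\perp|\ge N^{-1/4}$, and the entries of $v_\perp$ are at most $2\lambda$ in modulus. The normal approximation therefore applies to $v_\perp/|v_\perp|$.

By the margin in (A) and Chebyshev's inequality, $s_i=\mathrm{sgn}(\xi_i\cdot v)$ for all but $3\rho N$ neurons. So again $|m-\chi(v)|=o(1)$. Both $|v_\perp|$ and $m\cdot v_\perp/|v_\perp|$ equal $\sigma+O(N^{-1/4})$.

For $q=2$, put $y_\pm=(v^1\pm v^2)/|v_\perp|$. Conditioning on the first two signs of $X$ gives

$$m^1\pm m^2=P(y_\pm)+o(1),\qquad\sigma=\tfrac12[J(y_+)+J(y_-)]+o(1).$$

Hence $|m|^2=Q(y_+,y_-)+o(1)$, and Lemma 4 applies.

For $q=1$, put $y=v^1/|v_\perp|$. Then $m^1=P(y)+o(1)$ and $\sigma=J(y)+o(1)$. By (11), $W(y)\le r^2+o(1)<1$, so $y$ is bounded. Finally, $\delta=g\,(m^1-y|v_\perp|)=F(y)+o(1)$. ∎

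## 6 Noise induced transition in the sensitivity

Let $\Phi_c=\pi/2-1\approx0.571$, the value at which $r^2=2/\pi$. In the next theorem the stimulus is switched on once and then kept constant.

**Theorem 1.**

*(a) Let $\Phi>\Phi_c$ and $\epsilon>0$. There are $\rho,\alpha_0,\Lambda>0$ such that the following holds whenever*

$$0<\alpha\le\alpha_0,\qquad\Lambda T/\alpha\le\delta\le\rho .$$

*Let the experiment cue only two patterns, with a stimulus pointing along $\omega\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$. Then w.h.p. $|m-r\omega|\le\epsilon$ at all times between $\Lambda/\alpha$ and $e^{N/2}$ after the onset of the stimulus.*

*(b) Let $\Phi<\Phi_c$. There are $\rho,\alpha_0>0$ such that the following holds whenever $0<\alpha\le\alpha_0$ and $T,\delta\le\rho$. Let the experiment cue only one pattern and start in the first memory, with a stimulus pointing along $-\mathbf e_1$. Then w.h.p. $m^1>0$ at all times up to $N^{1/8}$.*

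In (a), the load is fixed before $T$ and $\delta$. The stimulus may therefore be arbitrarily weak compared with the Hebbian crosstalk, which is of order $\sqrt\alpha$.

*Proof.* (a) Take $\Lambda$ to be a large multiple of $\rho^{-2}$. By Lemma 2(b), a quiet state is visited within time $\Lambda/\alpha$. By Lemma 3 it is diffuse. Since $r^2<2/\pi$, inequality (11) and Lemma 6 exclude type (A) when $\rho$ is small.

The state is thus of type (B), with $V\le-\delta(r-o(1))$. By Lemma 2(a), this bound persists, because $2T=o(1)\delta$. By (4), any state obeying it has $g^2\le C\delta$ and $m\cdot\omega\ge r-o(1)$. Hence $|m|=r+o(1)$ and $|m-r\omega|=o(1)$.

(b) We first bound the length that the uncued overlaps can carry. Fix $y\ge0$, and let $S$ be diffuse with $m^1=P(y)+O(1/N)$. If $\sigma\ge\rho$, put $v=y\mathbf e_1+m_\perp/\sigma$. Lemma 1 and the normal approximation give

$$ym^1+\sigma=m\cdot v\le\langle|\xi_i\cdot v|\rangle\le\mathbb E|y+\mathcal N|+o(1)=yP(y)+J(y)+o(1).$$

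So $\sigma\le J(y)+o(1)$, which is also true if $\sigma<\rho$. Therefore

$$|m|^2\le W(y)+o(1).\tag{13}$$

Let $U_0(E)=-E/2+(1+\Phi)E^2/4$. This function decreases strictly on $[0,r^2]$, and now $r^2>2/\pi$. The initial energy is $U_0(r^2)+o(1)$. Applying Lemma 2(a) before and after the onset, we see that the energy stays below $U_0(r^2)+o(1)$.

If $m^1$ reached or crossed zero before time $N^{1/8}$, it would do so at a diffuse state. By (13) with $y=0$, that state has energy at least $U_0(2/\pi)-o(1)$. For small $\rho$ this is impossible. ∎

Thus $\Phi_c$ is the exact threshold above which every target, the antipattern included, can be written by a stimulus that vanishes with $T$.

Below the threshold we can determine the critical amplitude. For $0<\Phi<\Phi_c$, define

$$\delta_c(\Phi)=\max_{y\ge0}\ [P(y)-yJ(y)]\left[1-(1+\Phi)\left(P(y)^2+J(y)^2\right)\right].\tag{14}$$

**Theorem 2.** *Let $0<\Phi<\Phi_c$ and $0<\epsilon<\delta_c$. There are $\alpha_0,\Lambda>0$ and an integer $n_0$ such that the following hold w.h.p. for $0<\alpha\le\alpha_0$ and $T\le\alpha/\Lambda$. The experiment cues only one pattern, starts in the first memory, and has $\eta=-\xi^1$.*

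*(a) Once the amplitude is held at a value in $[\delta_c+\epsilon,1]$, the overlap $m^1$ becomes negative within time $\Lambda/\alpha$.*

*(b) If the amplitude is raised from $0$ to $\delta_c-\epsilon$ in $n_0$ equal increments, at least $\Lambda/\alpha$ apart, then $m^1>0$ up to time $N^{1/8}$.*

*Proof.* (a) A diffuse quiet state is visited in the stated time. If it is of type (B), then $m^1<0$. If it is of type (A), Lemma 6 gives $F(y)\ge\delta_c+\epsilon-o(1)$. By (14) and continuity, $y$ is then negative and bounded away from zero. So again $m^1<0$.

(b) We first show that $F$ is unimodal on $[0,\infty)$. Put $D=P-yJ$, so that $D'=y^2J$ and $W'=2DJ$. With $Y=W+2D^2/y^2$, we find

$$F'=y^2J\,(1-Y/r^2),\qquad Y'=\frac{2D}{y^3}\,(3y^3J-2D),\qquad(3y^3J-2D)'=y^2J\,(7-3y^2).$$

Hence $Y$ increases from $2/\pi$ and then decreases to $1$. As $2/\pi<r^2<1$, it crosses $r^2$ exactly once, at a point $y_c$. The function $F$ increases before $y_c$ and decreases after it. Also $F(y_c)=\delta_c$ and $W(y_c)<r^2$.

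Define the barrier

$$B(\delta)=U_0(W(y_c))+\delta P(y_c).$$

By (13), a diffuse state with $m^1=P(y_c)+O(1/N)$ has energy at least $B(\delta)-o(1)$.

Now take a diffuse quiet state with $m^1>P(y_c)$, at an amplitude $0<\delta\le\delta_c-\epsilon$. It is of type (A), and Lemma 6 supplies a bounded $y>y_c$ with $F(y)=\delta+o(1)$. Its energy satisfies

$$U-B(\delta)=\int_{y_c}^yJ(y')\,[\delta-F(y')]\,dy'+o(1).$$

On this range $F\ge\delta-o(1)$, and $F\ge\delta+\epsilon/2$ on a fixed interval next to $y_c$. Thus $U\le B(\delta)-\Delta$, for some $\Delta>0$ depending only on $\Phi$ and $\epsilon$. After decreasing $\Delta$, the initial state satisfies the same inequality with $\delta=0$.

Choose $n_0\ge4/\Delta$, and then $\Lambda$ so large that Lemma 2(b) applies at every nonzero amplitude used. Suppose that $m^1>P(y_c)$ and $U\le B-\Delta+2T$ just before an increment. The increment raises $U-B$ by at most $\Delta/4$. By Lemma 2(a), the barrier is then not reached at the new amplitude.

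Before the next increment a quiet state is visited, and from then on $U\le B-\Delta+2T$ again. Induction on the increments completes the proof. ∎

Near $y=0$ we have $P-yJ\sim\sqrt{2/\pi}\,y^3/3$ and $W-2/\pi\sim y^4/(3\pi)$. Therefore $\delta_c$ vanishes like $(\Phi_c-\Phi)^{7/4}$. The load has a large effect even well below the threshold. At $\Phi=1/4$, formula (14) gives about $0.025$, while the single-pattern value (1) is about $0.34$.

## 7 Sensitivity from arbitrary states and lifetime of the memories

For somewhat stronger noise, the initial state and the stimulus may be chosen with full knowledge of the patterns.

**Theorem 3.**

*(a) Let $\Phi>1/W_*-1$, which includes every $\Phi\ge1$, and let $\epsilon>0$. With parameters restricted as in Theorem 1(a), its conclusion holds with probability at least $1-e^{-cN}$ for all typical patterns, every initial state, and every stimulus pointing along any $\pm\mathbf e_\mu$.*

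*(b) If $\Phi>1$, the same is true for every unit vector $\omega\in\mathbb R^M$. If $0<\Phi<1$, it fails for $\omega=(\mathbf e_1+\mathbf e_2)/\sqrt2$ when $\epsilon$ and $\rho$ are small.*

*Proof.* In both positive statements $r^2<W_*$ and $r<r'$. The first statement of Lemma 6 and (11) exclude type (A) for all states. The proof of Theorem 1(a) then applies without Lemma 3.

For the last statement, every state has $m\cdot\omega\le K(\omega)+\rho=1/\sqrt2+\rho$, whereas $r>1/\sqrt2$. ∎

For $\Phi>1$, the overlaps thus reproduce the composition of a weak mixture of patterns. Within the range of the theorem, the result depends neither on the intensity of the mixture nor on the previous state.

We next show that the network keeps a pattern once the stimulus is removed.

**Theorem 4.** *Let $0<\Phi<3$, and let $\epsilon$ be sufficiently small. There are $\alpha_0,T_0,c>0$, depending only on $\Phi$ and $\epsilon$, with the following property. Let $\alpha\le\alpha_0$, $T\le T_0$ and $\delta=0$, let the patterns be typical, and let $\omega=\pm\mathbf e_\mu$. From any state with $|m-r\omega|\le\epsilon/2$, we have $|m-r\omega|\le2\epsilon$ up to time $e^{cN}$, with probability at least $1-e^{-cN}$ for large $N$.*

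*Proof.* Take $\omega=\mathbf e_1$ and write $m=x\mathbf e_1+m_\perp$. We show that the chain stays in the box $|x-r|\le\epsilon$, $|m_\perp|\le\epsilon$. Let $\bar m=\langle\xi_i\tanh(H_i/T)\rangle$, and put $b=g/T$ and $a=b\,\mathrm{sech}^2(bx)$.

*The drift.* Since $|y|\,\mathrm{sech}^2y\le|y|/(1+y^2)\le1/2$, we have $|a|\le1/(2x)$. As $r>1/2$, this gives $|a|\le1-2\theta$ in the box, for some $\theta=\theta(\Phi)\in(0,1/2)$. Uniformly in real $b$,

$$|\tanh(b(x+y))-\tanh(bx)-ay|\le C\phi(y).$$

For $|y|\le1/4$ this is Taylor's formula, because the second derivative of $\tanh(b\,\cdot)$ is bounded on $[1/4,\infty)$ uniformly in $b$. For $|y|>1/4$ it is immediate.

Apply this inequality with $y=\xi_i^1(\xi_i\cdot m_\perp-\alpha s_i)$. By (3), replacing $H_i$ by $gh_i$ changes the hyperbolic tangents by at most $C/(NT)$ in mean square. Lemma 1 therefore gives

$$|\bar m-\tanh(bx)\,\mathbf e_1-a\,m_\perp|\le C\epsilon^2+o(1).$$

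For small $\epsilon$, and then small $\rho$ and $T_0$, two facts follow in the box.

- $|\bar m_\perp|\le(1-\theta)\epsilon$.
- If $|x-r|\ge\epsilon/2$, then $\bar m^1-r$ and $x-r$ have opposite signs. Indeed, $g$ then has the sign of $r-x$ and $|g|\ge\epsilon/2$. So $\tanh(bx)$ is close to $\mathrm{sgn}(r-x)$, while $r<1$.

*The fluctuations.* Let $\vartheta=1-1/N$. For $j<k$, define $R_i$ by

$$s_i(k)=\vartheta^{k-j}s_i(j)+\frac1N\sum_{l=j}^{k-1}\vartheta^{k-1-l}\tanh\frac{H_i(l)}T+R_i .$$

The weights add up to one, so $|R_i|\le2$. Also, $R_i$ is a sum of martingale differences with weights $\vartheta^{k-1-l}$.

Put $\epsilon'=\theta\epsilon/4$ and $\ell=16/\epsilon'$, and fix a unit vector $u$. The neurons with $|\xi_i\cdot u|>\ell$ contribute at most $4/\ell=\epsilon'/4$ to $\langle R_i\,\xi_i\cdot u\rangle$. The others contribute a martingale with increments at most $4\ell\vartheta^{k-1-l}/N$. By Azuma's inequality, this exceeds $\epsilon'/4$ with probability at most $e^{-c'N}$, where $c'$ depends only on $\epsilon'$.

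Take a union bound over a $1/2$-net of at most $5^M$ unit vectors and over all $j<k\le Ne^{cN}$. For small $\alpha_0$ and $c$, we obtain $|\langle R_i\xi_i\rangle|\le\epsilon'$ for all these pairs, with probability at least $1-e^{-cN}$. On this event, $m(k)$ is within $\epsilon'$ of a convex combination of $m(j)$ and $\bar m(j),\dots,\bar m(k-1)$.

*No exit.* Suppose that $k$ is the first step outside the box. Taking $j=0$ gives $|m_\perp(k)|\le(1-\theta)\epsilon+\epsilon'<\epsilon$. If $x(k)>r+\epsilon$, let $j$ follow the last earlier step with $x\le r+\epsilon/2$. The second fact above gives $x(k)\le r+\epsilon/2+2/N+\epsilon'$, a contradiction. The case $x(k)<r-\epsilon$ is the same. ∎

Finally, the order $T$ of the amplitude in Theorem 1(a) cannot be improved by any other synaptic mechanism. The argument is the standard change of measure behind lower bounds in change detection (compare Lorden, 1971).

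**Proposition 5.** *Consider $N$ Glauber neurons at temperature $T$, whose internal fields are arbitrary functions of the past trajectory. Let a stimulus $\delta\eta_i$, with $|\eta_i|\le1$, be added to these fields. Suppose that an event determined by time $t$ has probability at least $1/2$ with the stimulus and at most $e^{-cN}$ without it. Then*

$$\delta^2\ge\frac{T^2}{t}\Big(c-\frac{2\log2}N\Big).$$

*Proof.* Since $(\log\cosh)''\le1$, each update contributes at most $\delta^2/(2T^2)$ to the relative entropy of the stimulated trajectory with respect to the unstimulated one. The total is at most $Nt\delta^2/(2T^2)$. Restricting both laws to the event and its complement shows that it is at least $cN/2-\log2$. ∎

For $\Phi_c<\Phi<3$, Theorems 1 and 4 show that the network attains this bound as $T\to0$, up to a factor that depends on $\Phi$ and $\alpha$ but not on $T$ or $N$.

## 8 Conclusion

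At small extensive load, fast presynaptic noise produces a sharp transition in the sensitivity of a Hebbian network. Below $\Phi_c=\pi/2-1$, a finite stimulus is needed to reverse a memory, however low the temperature. Above $\Phi_c$, the uncued patterns open a passage without an energy barrier, and a stimulus of the order of the thermal noise is enough. The size of the learned weights does not have to be adjusted to the temperature, since the depression makes that adjustment. The effective fields obey detailed balance exactly, so the effect does not require a nonequilibrium steady state.

Several restrictions remain.

- The theorems concern the effective fields (2) with Glauber updating, and the bound $\alpha_0$ on the load is not explicit.
- The threshold is proved sharp for reversal. For switching to a different pattern, we have proved only that $\Phi>\Phi_c$ is sufficient.
- Below the threshold, survival under the stimulus is proved up to time $N^{1/8}$, and not for exponential times.
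- Our proof of retention needs $\Phi<3$.
- For $\Phi_c<\Phi\le1/W_*-1$, we need the initial state and the stimulus to be independent of the uncued patterns.

The last interval is empty exactly when $W_*=2/\pi$. This equality is a conjecture on threshold functions that arose from the work of Benjamini et al. (1999); see De et al. (2016). We have not used it. If it holds, Theorems 1 and 3 show that $\pi/2-1$ is also the exact threshold for the response from every initial state.
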